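# The Edge Tension of Isotropic Nonconvex Total Variation: A Hexagonal Law and Its Sharp Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonconvex image reconstruction models often apply a concave potential to the Euclidean norm of the discrete gradient, and are then called isotropic. This paper asks what such a regularizer charges for an edge of a given direction, for forward differences on fine planar grids. For the potential $t^p$, $0<p<1$, the cost per unit length equals an explicit hexagonal norm, that of an unblurred edge, if and only if $p\le 2\log_2\frac{1+\sqrt{17}}4=0.7140\ldots$. In this range the model depends on direction more strongly than the usual anisotropic model. The hexagonal law also holds for concave potentials $\varphi$ with nondecreasing $\varphi''$, at every contrast $z$ with $z\varphi'(z)\le0.48\varphi(z)$. For fixed normals other than the axes and one diagonal, sharp expansions of the cost are obtained in two nearly convex regimes. For $t^p$, this cost defines the $\Gamma$-limit of the model on $N\times N$ grids, also after Huber-type smoothing with $\eta=o(N^{-1/(2-p)})$.

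**Keywords** Nonconvex total variation, Anisotropy, Calibration, $\Gamma$-convergence, Smooth approximation, Image reconstruction

**2000 MR Subject Classification** 49J45, 49M25, 90C26, 94A08

## 1 Introduction

Concave potentials are used in image restoration and reconstruction because they produce neat edges (see [8, 13, 17]). Chen, Liu and Wang [8] designed an extrapolated smoothing descent algorithm for the model

$$\min_{u\in\Omega}\ \sum_i\varphi(\|d_iu\|)+\frac\alpha2\|Hu-f\|^2,\tag{1.1}$$

and tested it on sparse-view CT with $\Omega$ a box. Here $d_iu\in\mathbb R^2$ is the discrete gradient at pixel $i$, which we take to be the standard forward difference. The Euclidean norm makes the regularizer look independent of direction. In this paper, we ask whether it is: how much does (1.1) charge, per unit length, for an edge of contrast $z$ and normal $\nu$? We call this quantity the edge tension.

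For $\varphi(t)=t$, the discrete model converges to the rotation invariant total variation (see [16]). Unblurred edges are priced unevenly, but a slight blur removes the discrepancy in the limit (see [4, 9]). A concave potential penalizes blurring, so the two effects compete at the pixel scale. The isotropic jump energy $\int_{J_u}\varphi(|u^+-u^-|)$ has been studied as a continuum counterpart of such models (see [11]). We shall see that, for $t^p$, it is not the limit of (1.1).

Grid anisotropy is well understood when the edge problem reduces to binary images. This is the case for truncated quadratic potentials (see [5, 12, 14]) and for energies with a coarea formula (see [6, 7]). The closest result is due to Ruf [14]. He found the $\Gamma$-limit of a truncated quadratic of the Euclidean norm of forward differences, and its surface density is the case $\kappa=0$ of

$$\operatorname{hex}_\kappa(\nu)=\max\{|\nu_1-\nu_2|,\ |\nu_1+\kappa\nu_2|,\ |\kappa\nu_1+\nu_2|\}.\tag{1.2}$$

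These reductions do not apply to (1.1). The cost of a pixel depends on the sizes of two differences at once, there is no coarea formula, and intermediate gray levels can lower the energy. To our knowledge, the tension has not been determined for any of the potentials listed in [8].

We bound the tension from below by pairs of functions of the gray level. This is a discrete relative of the calibration method of Alberti, Bouchitté and Dal Maso [1]. The main contributions are the following.

- For $\varphi(t)=t^p$, $0<p<1$, the tension at unit contrast equals $\operatorname{hex}_{2^{p/2}-1}$ if and only if $p\le p^*:=2\log_2\frac{1+\sqrt{17}}4$. A diagonal edge and its mirror image then differ in cost by the factor $2^{1-p/2}>1.56$. Their costs differ for every $p<1$ (Theorem 3.1).

- For every potential satisfying Assumption 2.1, the hexagonal law holds whenever $z\varphi'(z)\le0.48\varphi(z)$ (Theorem 3.2).

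- For each fixed unit normal with $\nu_1\nu_2(\nu_1-\nu_2)\ne0$, we expand the tension, with sharp constants, as $p\to1$ and, for potentials with finite $\varphi'(0^+)$ and finite nonzero $\varphi''(0^+)$, as $z\to0$. Gaussian and logistic profiles attain the two expansions (Theorem 3.3).

- For $t^p$, the tension defines the $\Gamma$-limit of the regularizer. The smoothing of [8] preserves this limit if $N\eta^{2-p}\to0$, and makes it vanish if $N\eta^{2-p}\to\infty$ (Theorem 3.4).

Section 2 defines the tension and constructs the calibrations. Section 3 proves the four theorems. Section 4 evaluates the formulas on examples, and Section 5 concludes.

## 2 The Problem and the Calibrations

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $e_1,e_2$ for the coordinate vectors. For $u:\mathbb Z^2\to\mathbb R$ and $A\subset\mathbb R^2$, let

$$d_iu=(u_{i+e_1}-u_i,\ u_{i+e_2}-u_i),\qquad r(u;A)=\sum_{i\in A\cap\mathbb Z^2}\varphi(\|d_iu\|).$$

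The three pixels entering $d_iu$ form a stencil. For a unit vector $\nu$, $Q_\nu(T)$ is the open square of side $T$, centered at $0$, with two sides normal to $\nu$. The indicator of $\{x\cdot\nu>0\}$ is $\chi_\nu$.

Notation for $SBV$ functions follows [2]. The next two results are needed only for Theorem 3.4. In both, $D=(0,1)^2$.

**Lemma 2.1** (see [2, Theorems 4.7–4.8]) *Let $0<p<1$. Let $u_n\in SBV(D)$ be uniformly bounded, with $\nabla u_n=0$ a.e. and $\sup_n\int_{J_{u_n}}|u_n^+-u_n^-|^p\,d\mathcal H^1<\infty$. Then a subsequence converges in $L^1$ to some $u\in SBV(D)$ with $\nabla u=0$ a.e.*

**Lemma 2.2** (see [3]) *Let $u\in SBV(D)$ take values in a finite set $Z$. There are $Z$-valued $u_n\to u$ in $L^1$, each jumping on finitely many segments, such that*

$$\int_{J_{u_n}}\psi(u_n^+,u_n^-,\nu_{u_n})\,d\mathcal H^1\to\int_{J_u}\psi(u^+,u^-,\nu_u)\,d\mathcal H^1$$

*for every continuous $\psi\ge0$ with $\psi(a,b,\nu)=\psi(b,a,-\nu)$.*

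### 2.2 The problem and basic assumptions

**Assumption 2.1** The potential $\varphi$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $\varphi(0)=0$, $\varphi'\ge0$ and $\varphi'(0^+)\in(0,\infty]$. The function $\varphi''$ is nonpositive and nondecreasing.

These are the shape conditions of [8], with continuity at $0$ made explicit. They cover $t^p$, $\ln(1+\beta t^p)$, $\ln(1+\beta t)$ and $\beta t/(1+\beta t)$, where $0<p<1$ and $\beta>0$.

**Definition 2.1** *For $z>0$ and $\|\nu\|=1$, the edge tension is*

$$\sigma_\varphi(z,\nu)=\inf\ \liminf_{n\to\infty}\frac{r(u^n;Q_\nu(T_n))}{T_n},$$

*where the infimum is over all $T_n\to\infty$ and all $u^n:\mathbb Z^2\to\mathbb R$ with*

$$T_n^{-2}\sum_{i\in Q_\nu(T_n)}|u^n_i-z\chi_\nu(i)|\to0.$$

*It is extended to $\nu\in\mathbb R^2$ by positive $1$-homogeneity.*

Thus the competitors may blur or corrugate the edge in any way that is invisible at the scale of the image.

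**Remark 2.1** (1) Clipping does not increase $r$, so we may assume $0\le u^n\le z$.

(2) The tension is unchanged by $\nu\mapsto-\nu$ and by exchanging $\nu_1,\nu_2$. To see this, replace $u$ by $z-u$, or transpose the grid.

(3) If $\phi(t)=\varphi(zt)/c$ with $c>0$, then $\sigma_\varphi(z,\nu)=c\,\sigma_\phi(1,\nu)$. For $\varphi(t)=t^p$ we write $\sigma_\varphi(z,\nu)=z^p\sigma_p(\nu)$.

Given $z$, we use the normalized potential and the two numbers

$$\phi(t)=\frac{\varphi(zt)}{\varphi(z)},\qquad \kappa=\phi(\sqrt2)-1,\qquad \mu=1-\phi'(1)=1-\frac{z\varphi'(z)}{\varphi(z)}.\tag{2.1}$$

For $t^p$, they are $\kappa=2^{p/2}-1$ and $\mu=1-p$.

**Proposition 2.1** *We have $0\le\mu\le1$ and $0\le\kappa\le(\sqrt2-1)(1-\mu)$. For $x,y\in[0,1]$,*

$$\phi(x)\ge x+\mu x(1-x),\qquad \phi\big(\sqrt{x^2+y^2}\big)\ge\phi(x)+\kappa y^2.\tag{2.2}$$

**Proof** The bounds on $\mu$ and $\kappa$ follow from monotonicity and concavity.

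Let $w(x)=\phi(x)-x-\mu x(1-x)$. Then $w(0)=w(1)=w'(1)=0$, and $w'$ is convex. If $w(x_0)<0$, then $w'$ is negative somewhere before $x_0$, positive somewhere after $x_0$, and zero at $1$. This contradicts convexity.

Finally, $\Psi(s)=\phi(\sqrt s)$ is concave, so

$$\Psi(x^2+y^2)-\Psi(x^2)\ge\Psi(1+y^2)-\Psi(1)\ge\kappa y^2.\qquad\square$$

### 2.3 The calibrations

Upper bounds come from one-dimensional profiles.

**Lemma 2.3** *If $U:\mathbb R\to[0,1]$ is nondecreasing with limits $0$ and $1$, and $\|\nu\|=1$, then*

$$\sigma_\varphi(z,\nu)\le\int_{\mathbb R}\varphi\Big(z\big\|\big(U(s+\nu_1)-U(s),\ U(s+\nu_2)-U(s)\big)\big\|\Big)\,ds.\tag{2.3}$$

*In particular, $\sigma_\varphi(z,\nu)\le\varphi(z)\operatorname{hex}_\kappa(\nu)$.*

**Proof** Let $I$ be the integral, and put $u^y_i=zU((i+y)\cdot\nu)$ for $y\in[0,1)^2$. The mean of $r(u^y;Q_\nu(T))$ over $y$ is at most $(T+4)I$. For each $T$, choose $y$ with energy at most the mean. These images are admissible in Definition 2.1, which proves (2.3).

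Now let $U$ be the unit step. If $\nu_1\nu_2\le0$, then $I=\varphi(z)(|\nu_1|+|\nu_2|)$. If $\nu_1\ge\nu_2\ge0$, then $I=\varphi(z)(\nu_1-\nu_2)+\varphi(\sqrt2z)\nu_2$. Both equal $\varphi(z)\operatorname{hex}_\kappa(\nu)$, and the other cases follow by symmetry. $\square$

Lower bounds come from an inequality on a single stencil.

**Definition 2.2** *A pair $g=(g_1,g_2)$ of continuous functions on $[0,1]$ is a calibration for a potential $\phi$ if, for all $a,b,c\in[0,1]$,*

$$G:=g_1(b)-g_1(a)+g_2(c)-g_2(a)\le\phi(t),\qquad t:=\|(b-a,c-a)\|.\tag{2.4}$$

*Its flux is $\xi=g(1)-g(0)\in\mathbb R^2$.*

**Lemma 2.4** *If $\phi$ has a calibration with flux $\xi$, then $\sigma_\phi(1,\nu)\ge\xi\cdot\nu$ for all $\nu$.*

**Proof** Let $\|\nu\|=1$, and let $u^n$ be admissible with values in $[0,1]$. Take $\zeta\in C_c^\infty(Q_\nu(1))$ with $0\le\zeta\le1$. Multiply (2.4) at pixel $i$ by $\zeta(i/T_n)$ and sum by parts. This gives

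$$\frac{r(u^n;Q_\nu(T_n))}{T_n}\ge-\frac1{T_n^2}\sum_i g(u^n_i)\cdot\nabla\zeta(i/T_n)+o(1).$$

Since $g$ is continuous, the right side tends to

$$-\int g(\chi_\nu)\cdot\nabla\zeta\,dx=(\xi\cdot\nu)\int_{\nu^\perp}\zeta\,d\mathcal H^1.$$

Let $\zeta$ increase to $1$. $\square$

For $0<p<1$, put

$$S_p=2^{1-p}+2^{-p/2},\qquad \lambda_p=\min\Big\{1,\ \frac{2^{-p/2}}{2-2^{1-p}}\Big\}.$$

The equation $S_p=2$ is quadratic in $2^{-p/2}$, with solution $p=p^*$. Hence

$$p\le p^*\iff S_p\ge2\iff\lambda_p=1.\tag{2.5}$$

**Proposition 2.2** *With the notation (2.1), $\phi$ has calibrations with the following fluxes:*

(i) *$(1,0)$ and $\frac{1+\kappa}2(1,1)$;*

(ii) *$(1,\kappa')$ for $0\le\kappa'\le\min\{\kappa,\mu\}$, and also $(1,\kappa)$ if $\phi(t)=t^p$ with $p\le0.85$;*

(iii) *$\lambda_p(1,-1)$, if $\phi(t)=t^p$;*

(iv) *$(1,-1)$, if $\mu\ge0.52$.*

**Proof** We use one reduction repeatedly. If $g_1(b)<g_1(a)$, replacing $b$ by $a$ increases $G$ and decreases $t$. The same holds for $g_2$ and $c$.

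(i) Take $g(s)=(s,0)$ and $g(s)=\frac{1+\kappa}2(s,s)$. By concavity, $\phi(t)\ge\phi(|b-a|)\ge|b-a|$, and $\phi(t)\ge(1+\kappa)t/\sqrt2$ for $t\le\sqrt2$.

(ii) Take $g_1(s)=s+\mu s(1-s)$ and $g_2(s)=\kappa's^2$, where $0\le\kappa'\le\kappa$. By Proposition 2.1,

$$g_1'\ge1-\mu\ge2\kappa\ge g_2'\ge0.$$

So we may assume $b,c\ge a$. Since $g_1-g_2$ is nondecreasing, we may also assume $b\ge c$, by exchanging them. With $x=b-a$ and $y=c-a$, we have $0\le y\le x\le1-a$ and

$$G=x+\mu x(1-x)+\kappa'y^2+2a(\kappa'y-\mu x).$$

By (2.2), the first three terms sum to at most $\phi(t)$. If $\kappa'\le\mu$, the last term is nonpositive.

Now let $\phi(t)=t^p$ and $\kappa'=\kappa$. As $G$ is affine in $a$ and the case $a=0$ is settled, it suffices to treat $a=1-x$. Write $y=\theta x$ with $\theta\in[0,1]$. We have

$$t^p\ge x^p(1+\kappa\theta^2),\qquad x^p-x\ge\mu x(1-x),\qquad x^p-x^2\ge(1+\mu)x(1-x).$$

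Therefore

$$t^p-G\ge x(1-x)\big[2\mu-2\kappa\theta+\kappa(1+\mu)\theta^2\big].$$

The bracket is nonnegative if $\kappa\le2\mu(1+\mu)$. For $p\le0.85$, we have $\kappa<0.343$ and $2\mu(1+\mu)\ge0.345$.

(iii) Take $g(s)=\lambda_p(s^p,(1-s)^p)$. We may assume $x=b-a\ge0$ and $y=a-c\ge0$. Then $a\ge y$ and $1-a\ge x$, so concavity gives

$$G/\lambda_p=(a+x)^p-a^p+(1-a+y)^p-(1-a)^p\le2(x+y)^p-x^p-y^p.$$

By homogeneity, it remains to prove

$$\lambda_p(x^p+y^p)+(x^2+y^2)^{p/2}\ge2\lambda_p\qquad\text{when }x+y=1.$$

Put $s=(x-y)^2\in[0,1]$. The left side equals

$$\lambda_p2^{1-p}\sum_{j\ge0}\binom p{2j}s^j+\Big(\frac{1+s}2\Big)^{p/2}.$$

Since $\binom p{2j}<0$ for $j\ge1$, this function is concave in $s$. Its values at $s=0$ and $s=1$ are $\lambda_p2^{1-p}+2^{-p/2}$ and $\lambda_p+1$. Both are at least $2\lambda_p$.

(iv) Let $m=3/8$, $g_1(s)=s+ms(1-s)$ and $g_2(s)=g_1(1-s)$. Again assume $x=b-a\ge0$ and $y=a-c\ge0$, so that $t\le x+y\le1$. Then

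$$G=x+y-mt^2+m(1-2a)(x-y).$$

By the symmetry $(a,x,y)\mapsto(1-a,y,x)$, we may assume $x\ge y$. Put $\mu_0=0.52$. Using $a\ge y$ and (2.2), we obtain

$$\phi(t)-G\ge\big[(1+\mu_0)t-(1+m)x-(1-m)y\big]+\big[(m-\mu_0)t^2+2my(x-y)\big].$$

The two brackets are homogeneous of degrees $1$ and $2$. So it suffices that the first is nonnegative, and that their sum is nonnegative when $x+y=1$.

The first holds by the Cauchy–Schwarz inequality, because $2+2m^2<(1+\mu_0)^2$. When $x+y=1$, the sum equals

$$(1-t)\big[(\mu_0+m)t-(1-m)\big].$$

This is nonnegative, since $1/\sqrt2\le t\le1$ and $0.895/\sqrt2>0.625$. $\square$

## 3 Tension and Convergence Analysis

We begin with the power potential.

**Theorem 3.1** *Let $0<p<1$ and $\kappa=2^{p/2}-1$.*

1. *$\sigma_p=\operatorname{hex}_\kappa$ if and only if $p\le p^*$. If $p>p^*$, then $\sigma_p(\nu)<\operatorname{hex}_\kappa(\nu)$ whenever $\nu_1\nu_2<0$.*

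2. *If $p\le0.85$, then $\sigma_p(\nu)=\operatorname{hex}_\kappa(\nu)$ whenever $\nu_1\nu_2\ge0$.*

3. *For every $p$, we have $\sigma_p(1,0)=1$, $\sigma_p(1,1)=2^{p/2}$ and $2\lambda_p\le\sigma_p(1,-1)\le\min\{2,S_p\}$. In particular,*

$$\frac{\sigma_p(1,-1)}{\sigma_p(1,1)}\ge\min\Big\{2^{1-p/2},\ \frac1{2^p-1}\Big\}>1.$$

**Proof** Lemma 2.3 gives $\sigma_p\le\operatorname{hex}_\kappa$. For $p\le0.85$, Lemma 2.4, Proposition 2.2(ii) and Remark 2.1(2) give

$$\sigma_p(\nu)\ge\max\{|\nu_1+\kappa\nu_2|,\ |\kappa\nu_1+\nu_2|\}.$$

This proves Part 2. Proposition 2.2(iii) gives $\sigma_p(\nu)\ge\lambda_p|\nu_1-\nu_2|$ for every $p$. By (2.5), we conclude that $\sigma_p=\operatorname{hex}_\kappa$ when $p\le p^*$.

For the converse, let $\nu_1\nu_2<0$ and $\|\nu\|=1$. By symmetry, assume $\nu_1\ge m:=-\nu_2>0$. Let $U$ equal $0$ on $(-\infty,0)$, $\frac12$ on $[0,m)$, and $1$ on $[m,\infty)$. The norm in (2.3) takes the values $\frac12$, $1$, $\frac1{\sqrt2}$, $\frac12$ on consecutive intervals of lengths $m$, $\nu_1-m$, $m$, $m$. It vanishes elsewhere. Hence

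$$\sigma_p(\nu)\le|\nu_1|+|\nu_2|-(2-S_p)\min\{|\nu_1|,|\nu_2|\}.\tag{3.1}$$

For $p>p^*$, this is less than $\operatorname{hex}_\kappa(\nu)$, which completes Part 1. Part 3 follows from the bounds above and Proposition 2.2(i). $\square$

The competitor in (3.1) gives the value $\frac12$ to corner pixels of a staircase edge. The theorem shows that no pattern of gray levels lowers the tension before this one does.

**Theorem 3.2** *Let $\varphi$ satisfy Assumption 2.1, let $z>0$, and use the notation (2.1).*

1. *$\sigma_\varphi(z,e_1)=\varphi(z)$ and $\sigma_\varphi(z,(1,1))=\varphi(\sqrt2z)$. If $\varphi$ is strictly increasing and strictly concave, then $\sigma_\varphi(z,\cdot)$ is not differentiable at $e_1$, so it is not a multiple of the Euclidean norm.*

2. *If $z\varphi'(z)\le0.48\,\varphi(z)$, then $\sigma_\varphi(z,\nu)=\varphi(z)\operatorname{hex}_\kappa(\nu)$ for all $\nu$.*

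**Proof** The two values follow from Lemmas 2.3–2.4 and Proposition 2.2(i). Under the strictness assumptions, $\kappa'=\min\{\kappa,\mu\}>0$. The fluxes $(1,0)$ and $(1,\kappa')$ then give

$$\sigma_\varphi(z,(1,s))\ge\varphi(z)(1+\kappa'\max\{s,0\}),$$

with equality at $s=0$. This proves Part 1.

In Part 2, we have $\mu\ge0.52>\kappa$. Proposition 2.2(ii) and (iv) supply the fluxes $(1,\kappa)$ and $(1,-1)$. By symmetry, the resulting lower bound matches Lemma 2.3. $\square$

Next we consider nearly linear potentials, for which wide profiles are advantageous. Fix a unit vector $\nu$ with

$$K=|\nu_1\nu_2(\nu_1-\nu_2)|>0.$$

Let $\tau$ be the unit vector orthogonal to $\nu$ for which

$$\tau_1\nu_1=-\tau_2\nu_2=-\frac K{\nu_1-\nu_2}.\tag{3.2}$$

The following lemma tests calibrations whose derivative turns slowly around $\nu$.

**Lemma 3.1** *Let $\Theta\in C^2(\mathbb R)$ with $\Theta'>0$, let $\Lambda\in C^1(\mathbb R)$, and let $\ell_h=O(\log(1/h))$ be constants. Define $g$ by $g(0)=0$ and*

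$$g'(a)=\big(1+h^2(\ell_h+\Lambda(a))\big)\nu+h\Theta(a)\tau.$$

*Let $G$ and $t>0$ be as in (2.4). For small $h>0$, either $G/t\le1-\sqrt h/4$, or*

$$\frac Gt\le1+h^2\Big(\ell_h+\Lambda(a)+\frac{\Theta(a)^2}2+o(1)\Big)-ht\big(A(a,t)+o(1)\big).\tag{3.3}$$

*The errors are uniform in $a,b,c$ as $h\to0$, and*

$$A(a,t)=K\int_0^1\!\!\int_0^1s\,\Theta'\big(a+st(\theta\nu_1+(1-\theta)\nu_2)\big)\,d\theta\,ds.$$

**Proof** Write $(b-a,c-a)=t\omega$ with $\|\omega\|=1$. Then

$$\frac Gt=\sum_{j=1}^2\omega_j\int_0^1g_j'(a+st\omega_j)\,ds.$$

If $\|\omega-\nu\|\ge h^{1/4}$, then $\omega\cdot\nu\le1-\sqrt h/2$. Since $g'=\nu+O(h)$, the first alternative holds.

Otherwise, we write

$$\frac Gt=\omega\cdot g'(a)+h\sum_j\tau_j\omega_j\int_0^1\big[\Theta(a+st\omega_j)-\Theta(a)\big]ds+O(h^2t).$$

The first term is at most

$$\|g'(a)\|=1+h^2\big(\ell_h+\Lambda(a)+\Theta(a)^2/2\big)+o(h^2).$$

Replacing $\omega$ by $\nu$ in the second term changes it by $O(h^{5/4}t)$. By (3.2), it then becomes

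$$-\frac{hK}{\nu_1-\nu_2}\int_0^1\big[\Theta(a+st\nu_1)-\Theta(a+st\nu_2)\big]ds=-htA(a,t).\qquad\square$$

**Theorem 3.3** *Fix a unit vector $\nu$ with $K>0$.*

1. *As $\varepsilon=1-p\downarrow0$,*

$$\sigma_p(\nu)=1+\varepsilon\log\Big(eK\sqrt{\frac\pi{2\varepsilon}}\Big)+o(\varepsilon).$$

2. *Let $\varphi$ satisfy Assumption 2.1, with $\varphi'(0^+)<\infty$ and $B=-\varphi''(0^+)/\varphi'(0^+)\in(0,\infty)$. As $z\downarrow0$,*

$$\sigma_\varphi(z,\nu)=\varphi'(0^+)\,z\Big(1-\frac{B^2z^2}{24K^2}+o(z^2)\Big).$$

*Part 1 is attained in (2.3), to the stated order, by the Gaussian distribution function with standard deviation $K/(2\sqrt\varepsilon)$. Part 2 is attained by the logistic distribution function with scale $K^2/(Bz)$.*

**Proof** In Part 2 we may assume $\varphi'(0^+)=1$. Then $\varphi(t)=t-\frac B2t^2+o(t^2)$ as $t\to0$. Since $\varphi''$ is nondecreasing, we also have $\varphi(t)\ge t-\frac B2t^2$ for all $t$.

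*Lower bound in Part 1.* Fix $\delta,M>0$, and let $Z=\int_{-M}^Me^{-s^2/2}ds$. On $[0,1]$, let $\Theta$ be the inverse of

$$\theta\mapsto Z^{-1}\int_{-M}^\theta e^{-s^2/2}ds,$$

so that $\Theta'=Ze^{\Theta^2/2}$. Extend it to a $C^2$ function on $\mathbb R$ with positive derivative. Take

$$h=\sqrt\varepsilon,\qquad\Lambda=0,\qquad\ell_h=1-\delta+\log\frac{KZ}{2h}.$$

Because $A(a,0)=K\Theta'(a)/2$, we have

$$\ell_h+\Theta(a)^2/2=1-\delta+\log(A(a,0)/h).$$

Since $t^{p-1}\ge1-h^2\log t$, the pair $g$ is a calibration once $G/t\le1-h^2\log t$. For small $h$, this is clear in the first alternative of Lemma 3.1, as $t\le\sqrt2$. In the second, with $w=t/h$, it follows from

$$w\big(A(a,t)+o(1)\big)-\log w\ge1+\log A(a,0)-\delta+o(1).\tag{3.4}$$

The function $A$ is continuous and positive on $[0,1]\times[0,\sqrt2]$. If $t\le\sqrt h$, then $A(a,t)=A(a,0)+o(1)$, and (3.4) follows from the inequality $wx-\log w\ge1+\log x$. If $t>\sqrt h$, the left side of (3.4) tends to infinity uniformly.

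Lemma 2.4 now gives $\sigma_p(\nu)\ge1+\varepsilon\ell_h$ for small $\varepsilon$. Letting $\delta\to0$ and $Z\to\sqrt{2\pi}$ proves the lower bound.

*Lower bound in Part 2.* Take

$$h=z,\qquad\Theta(a)=\frac{B+\delta}K\Big(a-\frac12\Big),\qquad\Lambda=-\frac{\Theta^2}2,\qquad\ell_h=-\delta.$$

Then $A\equiv(B+\delta)/2$. For small $z$, both alternatives of Lemma 3.1 give

$$G\le t-\tfrac B2zt^2\le\varphi(zt)/z.$$

So $g$ calibrates $t\mapsto\varphi(zt)/z$, and

$$\frac{\sigma_\varphi(z,\nu)}z\ge\int_0^1g'\cdot\nu\,da=1-z^2\Big(\delta+\frac{(B+\delta)^2}{24K^2}\Big).$$

Letting $\delta\to0$ proves the lower bound.

*Upper bounds.* Let $U$ be the standard Gaussian or logistic distribution function, and let $\rho=U'$. Define $V=V(h,s)\in\mathbb R^2$ and $E$ by

$$V_j=\nu_j\int_0^1\frac{\rho(s+\theta h\nu_j)}{\rho(s)}\,d\theta,\qquad E(q,h)=\int_{\mathbb R}\rho^q\|V\|^q\,ds.$$

For $h>0$, the profile $s\mapsto U(hs)$ gives

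$$\sigma_\varphi(z,\nu)\le h^{-1}\int_{\mathbb R}\varphi(zh\rho\|V\|)\,ds.\tag{3.5}$$

For $|h|\le1$, the ratio defining $V_j$, its reciprocal and each of its $h$-derivatives are bounded by $Ce^{C|s|}$ in the Gaussian case, and by $C$ in the logistic case. Thus $E$ is smooth for $q>0$ and $|h|<1$. It is even in $h$, because $\rho$ is even.

We have $\int\rho V\,ds=\nu$ and $\nu\cdot V>0$. By (3.2), $\tau\cdot V=-\frac{Kh}2\frac{\rho'}\rho+O(h^2)$ for each $s$. The identity

$$\|V\|-\nu\cdot V=\frac{(\tau\cdot V)^2}{\|V\|+\nu\cdot V}$$

and dominated convergence give

$$E(1,h)=1+\frac{K^2h^2}8\int\frac{(\rho')^2}\rho\,ds+o(h^2).$$

For the Gaussian, $\int(\rho')^2/\rho=1$ and $E(p,0)=(2\pi)^{\varepsilon/2}p^{-1/2}$. With $h=2\sqrt\varepsilon/K$ and $z=1$, the bound (3.5) is

$$h^{-\varepsilon}E(p,h)=1+\varepsilon\Big(\log\frac K{2\sqrt\varepsilon}+\frac12\log(2\pi e)+\frac12\Big)+o(\varepsilon).$$

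This matches the lower bound in Part 1.

For the logistic function, $\int(\rho')^2/\rho=\frac13$ and $E(2,0)=\frac16$. The argument of $\varphi$ in (3.5) is at most $\sqrt2z$. With $h=Bz/K^2$, the bound is therefore

$$zE(1,h)-\frac B2z^2hE(2,h)(1+o(1))=z\Big(1+\frac{K^2h^2}{24}-\frac{Bzh}{12}+o(z^2)\Big).$$

This matches the lower bound in Part 2. $\square$

**Remark 3.1** The Gaussian profile was suggested by the equality case of Stam's inequality between entropy and Fisher information (see [15]). When $K=0$, the tension is given exactly by Theorem 3.2(1), and it has a different form. For example, $\sigma_\varphi(z,e_1)=\varphi'(0^+)z(1-Bz/2+o(z))$. So concavity lowers the relative cost of a faint axis-parallel edge at first order in $z$, but that of an edge with $K>0$ only at second order.

Finally, we show that $\sigma_p$ governs the reconstruction problem. Let $\varphi(t)=t^p$. The smoothing of [8] is

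$$\varphi_\eta(t)=\begin{cases}\varphi(t),&t>\eta,\\ \varphi\big(\frac{t^2}{2\eta}+\frac\eta2\big),&t\le\eta.\end{cases}$$

Put $\psi_\eta=\varphi_\eta-\varphi(\eta/2)$ and $\psi_0=\varphi$. Subtracting this constant does not change minimizers.

Let $X=\{u\in L^1(D):l_1\le u\le l_2\}$, where $l_1<l_2$ are finite, with the $L^1$ metric. Let $X_N\subset X$ consist of the functions that are constant on the pixels of the $N\times N$ grid. Differences leaving the grid are set to zero. Define

$$R_{N,\eta}(u)=\frac1N\sum_i\psi_\eta(\|d_iu\|)\quad\text{on }X_N,$$

$$R(u)=\int_{J_u}|u^+-u^-|^p\sigma_p(\nu_u)\,d\mathcal H^1\quad\text{on }\{u\in X\cap SBV(D):\nabla u=0\text{ a.e.}\}.$$

Both are $+\infty$ elsewhere in $X$.

**Theorem 3.4** *Let $0<p<1$ and $\eta_N\ge0$.*

1. *The tension $\sigma_p$ is a norm. If $N\eta_N^{2-p}\to0$, then $R_{N,\eta_N}$ $\Gamma$-converges to $R$ on $X$, and sequences of bounded energy are precompact.*

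2. *Under the same condition, let $H$ be a bounded linear map from $L^2(D)$ to a Hilbert space containing $f$, and let $\alpha>0$. Global minimizers of $R_{N,\eta_N}(u)+\frac\alpha2\|Hu-f\|^2$ form a precompact sequence, and their accumulation points minimize $R(u)+\frac\alpha2\|Hu-f\|^2$.*

3. *If $N\eta_N^{2-p}\to\infty$, the $\Gamma$-limit of $R_{N,\eta_N}$ is identically zero.*

**Proof** We prove Part 1 in four steps. Steps 2–4 follow the usual gluing and blow-up scheme (see [10]).

For $q>0$ and $y$ uniform in $[0,1)$, let $P(s)=q\lfloor s/q+y\rfloor$. Then $|P(s)-s|\le q$, and

$$|P(s)-P(s')|\le|s-s'|+q,\qquad\mathbb E|P(s)-P(s')|=|s-s'|.\tag{3.6}$$

When $P$ is applied to an image, we clip the result to $[l_1,l_2]$. This increases neither the energy nor the distance to the original image.

*Step 1: Removing the smoothing.* Subadditivity of $\varphi$ gives $\psi_\eta\le\varphi$, so $R_{N,\eta}\le R_{N,0}$. Conversely, let $R_{N,\eta_N}(u_N)\le C$ with $\eta_N>0$, and fix $\delta\in(0,1)$.

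Consider a stencil with $t=\|d_iu_N\|$. The differences of $P$ are multiples of $q$. This fact, Jensen's inequality and (3.6) give

$$\mathbb E\|d_iP(u_N)\|^p\le\min\{2q^{p-1}t,\ 2t^p,\ t^p+2q^p\}.\tag{3.7}$$

Hence there is $L=L(\delta)>1$ such that this expectation is at most $(1+\delta)t^p$ for $t\notin[q/L,qL]$.

Choose $M\geq1$ so that $t^p\le(1+\delta)\psi_\eta(t)$ for $t>M\eta$. Call these stencils large, and the others small. On small stencils, $\psi_\eta(t)\ge c_M\eta^{p-2}t^2$ with $c_M>0$, by scaling. The Cauchy–Schwarz inequality gives

$$\frac1N\sum_{\text{small}}t\le\Big(\sum_{\text{small}}t^2\Big)^{1/2}\le\big(CN\eta_N^{2-p}/c_M\big)^{1/2}\to0.$$

Fix $\lceil1/\delta\rceil$ values $q\le\delta$ whose intervals $[q/L,qL]$ are disjoint. For each $N$, one of these intervals carries at most a fraction $\delta$ of $\sum_{\text{large}}t^p$. With that $q$, (3.7) yields

$$\mathbb E\,R_{N,0}(P(u_N))\le(1+2\delta)(1+\delta)R_{N,\eta_N}(u_N)+o(1).$$

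A diagonal argument in $\delta$ produces $v_N\in X_N$ with $\|v_N-u_N\|_\infty\to0$ and $R_{N,0}(v_N)\le R_{N,\eta_N}(u_N)+o(1)$. It therefore suffices to treat $\eta_N=0$.

*Step 2: Polygonal images.* Fix a unit vector $\nu$ and $\delta\in(0,\frac14)$. Take an admissible sequence $u^n$, with values in $[0,1]$ and limiting energy below $\sigma_p(\nu)+\delta$. Write $T=T_n$. For an integer $s\in[(1-2\delta)T,(1-\delta)T]$, let $v=u^n$ in $Q_\nu(s)$ and $v=\chi_\nu$ outside. Since $\|\cdot\|^p$ is subadditive, for large $T$,

$$r(v;Q_\nu(T))\le r(u^n;Q_\nu(T))+C\delta T+C\sum_{\operatorname{dist}(i,\partial Q_\nu(s))\le2}|u^n_i-\chi_\nu(i)|^p.$$

By Hölder's inequality, the mean of the last sum over $s$ is $o(T)$. So for arbitrarily large $T$ there is a block $v$, equal to $\chi_\nu$ outside $Q_\nu((1-\delta)T)$, with

$$r(v;Q_\nu(T))\le(\sigma_p(\nu)+C\delta)T.$$

Now let $u$ take finitely many values and jump on finitely many segments. Sample $u$ on the grid. Along each segment, with traces $u^-<u^+$, insert lattice translates of $u^-+(u^+-u^-)v$, using the block for its normal. Place their centers within one pixel of the segment and $T+4$ pixels apart along it, omitting $O(T)$ pixels at each end.

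Each block disagrees with the sampled image at only $O(1)$ pixels near its boundary, and the modified region has vanishing area. Letting $N\to\infty$, then $T\to\infty$, then $\delta\to0$, we get

$$\Gamma\text{-}\limsup_N R_{N,0}(u)\le R(u).$$

Apply the same construction in $Q_\nu(1)$ to finer and finer sawtooth approximations of $\chi_\nu$, with normals $\nu',\nu''$ satisfying $\nu=\nu'+\nu''$. A diagonal sequence is admissible in Definition 2.1, so $\sigma_p(\nu)\le\sigma_p(\nu')+\sigma_p(\nu'')$. Also $\sigma_p(\nu)\ge\max_j|\nu_j|$ by Proposition 2.2(i). Thus $\sigma_p$ is a norm, and in particular it is continuous.

*Step 3: Compactness and the lower bound.* For $u_N\in X_N$,

$$\int_{J_{u_N}}|u_N^+-u_N^-|^p\,d\mathcal H^1\le2R_{N,0}(u_N).$$

So Lemma 2.1 gives compactness, and the limits lie in $SBV(D)$ with $\nabla u=0$.

Let $u_N\to u$ with bounded energy. Pass to a subsequence that realizes the lower limit of the energies and along which the measures $N^{-1}\sum_i\|d_iu_N\|^p\delta_{i/N}$ converge weakly to a measure $m$ on $\overline D$.

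Fix $x\in J_u$, with normal $\nu$ and $z=u^+(x)-u^-(x)>0$. For any $\varrho_n\to0$, choose $N_n$ sufficiently large. Translate $(u_{N_n}-u^-(x))/z$ by a lattice vector nearest to $N_nx$. By the definition of a jump point, these images are admissible in Definition 2.1 with $T_n=N_n\varrho_n-6$. Hence

$$\liminf_{\varrho\to0}\varrho^{-1}m\big(x+\overline{Q_\nu(\varrho)}\big)\ge z^p\sigma_p(\nu).$$

Since $J_u$ is countably rectifiable, at $\mathcal H^1$-a.e. $x\in J_u$ the left side is the density of $m$ with respect to $\mathcal H^1$ on $J_u$. Integrating gives $\liminf_NR_{N,0}(u_N)\ge R(u)$.

*Step 4: The upper bound.* Let $R(u)<\infty$. Then $|Du|$ is concentrated on $J_u$. By the coarea formula and Fubini's theorem, for almost every $y$ the function $P(u)$ is a finite-valued $SBV$ function. Up to an $\mathcal H^1$-null set, it jumps only on $J_u$, with traces $P(u^\pm)$.

Jensen's inequality and (3.6) give $\mathbb ER(P(u))\le R(u)$. So $u$ is a uniform limit of finite-valued functions with no greater energy. Lemma 2.2, Step 2 and the lower semicontinuity of the $\Gamma$-limsup complete Part 1.

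For Part 2, the fidelity term is continuous on $X$, and constant images have bounded energy. The claim is then the standard consequence of $\Gamma$-convergence and compactness.

For Part 3, note that $\psi_\eta(t)\le\eta^{p-2}t^2$ for all $t$. The samples of a Lipschitz function therefore have energy $O\big(1/(N\eta_N^{2-p})\big)$, which tends to zero. Lipschitz functions are dense in $X$, so the $\Gamma$-limit vanishes. $\square$

## 4 Numerical Examples

The numbers in this section come from the formulas above, not from simulations. Table 1 lists the cost per unit length of the two diagonal edges for $\varphi(t)=t^p$ at unit contrast. An axis-parallel edge costs $1$. The intervals are the bounds of Theorem 3.1(3), rounded outward.

**Table 1** Tension of diagonal edges.

| $p$ | $\nu=(1,1)/\sqrt2$ | $\nu=(1,-1)/\sqrt2$ | Ratio |
|---|---|---|---|
| 0.3 | 0.785 | 1.414 | 1.803 |
| 0.5 | 0.841 | 1.414 | 1.682 |
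| 0.7 | 0.901 | 1.414 | 1.569 |
| 0.8 | 0.933 | [1.25, 1.35] | [1.34, 1.45] |
| 0.9 | 0.966 | [1.11, 1.28] | [1.15, 1.33] |

For comparison, the anisotropic regularizer $\sum_i(|u_{i+e_1}-u_i|^p+|u_{i+e_2}-u_i|^p)$ has tension $|\nu_1|+|\nu_2|$. This follows from the arguments of Lemmas 2.3–2.4, with the unit step and $g(s)=(\pm s,\pm s)$. Its largest and smallest unit costs have ratio $\sqrt2$. For $p\le p^*$, the Euclidean regularizer has ratio $2^{1-p/2}\ge(\sqrt{17}-1)/2>\sqrt2$. Its Wulff shape is the hexagon with vertices $\pm(1,-1)$, $\pm(1,\kappa)$ and $\pm(\kappa,1)$.

The experiments of [8] use $p=0.8$. For this exponent the hexagonal law holds when $\nu_1\nu_2\ge0$ and fails when $\nu_1\nu_2<0$. An edge with normal $(1,-1)$ still costs at least $34\%$ more than its mirror image.

For the other potentials, Theorem 3.2(2) gives the hexagonal law in the following cases:

- $\beta t/(1+\beta t)$, when $\beta z\ge13/12$;
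- $\ln(1+\beta t)$, when $\beta z\ge5$;
- $\ln(1+\beta t^p)$, at every contrast when $p\le0.48$.

For faint edges, Theorem 3.3(2) applies to the first two potentials, with $B=2\beta$ and $B=\beta$ respectively.

## 5 Conclusion

We determined when the forward-difference regularizer $\sum_i\|d_iu\|^p$ prices edges by the hexagonal norm of unblurred steps. This happens exactly for $p\le p^*$, and for no $p\in(0,1)$ is the fine-grid limit rotation invariant. The same calibrations treat general concave potentials and give sharp expansions in two nearly convex regimes.

Several questions remain. For fixed $p\in(p^*,1)$, we have only bounds in the directions not covered by Theorem 3.1, and the constants $0.85$ and $0.48$ are not claimed to be optimal. Theorem 3.4 treats power potentials and global minimizers. It does not cover the borderline scale $\eta\asymp N^{-1/(2-p)}$, or the stationary points that a descent algorithm may reach.
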